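# NONNEGATIVE RANK AND THE SIZE OF THE OUTCOME SPACE IN GENERALIZED CONCAVE MULTIPLICATIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geometric means reduce the outcome space of a generalized concave multiplicative problem with $s$ products from dimension $2s+1$ to $s+1$. We ask how much more can be gained when the objective is a quadratic polynomial, with nonnegative coefficients, in positive concave factors. We first consider concave substitutions that are valid for all such factors. A quadratic form with nonnegative coefficients and two positive eigenvalues is shown to be a sum of two squares of positive concave functions on the open orthant. For a bilinear form with nonnegative coefficients, the least number of products of nonnegative concave functions equals the nonnegative rank of its matrix. With three positive eigenvalues, neither the number of products nor the dimension attainable by substitution is bounded. If auxiliary variables are allowed and the new objective is locally Lipschitz, the least dimension that works on all compact boxes of factor values is the number of positive eigenvalues of the homogenized polynomial.

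**Key words:** *generalized multiplicative programming, outcome space, concave factorization, nonnegative rank, inertia*

**Mathematics Subject Classification:** *90C26, 90C29, 15A23, 26B25*

## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty compact convex set, and let $\mathbf f=(\mathbf f_1,\dots,\mathbf f_m)$ consist of concave functions on $\mathbb R^n$ that are positive on $X$. We are concerned with the problem

$$\max\ H(\mathbf f(x))\ \text{ s.t. }\ x\in X,\tag{MP}$$

where

$$H(u)=c^Tu+q(u),\qquad q(u)=u^TAu. \tag{1.1}$$

Throughout, the vector $c$ and the symmetric matrix $A\ne0$ have nonnegative entries. The *standard form* of the problem corresponds to

$$H_s(u)=u_1+\sum_{i=1}^s u_{2i}u_{2i+1}.$$

Every problem (MP) can be put in standard form, possibly without the first term, by listing its products one by one.

Benson [4] solved the standard form by branch and bound. Ashtiani and Ferreira [2] used outer approximation in the space $\mathbb R^{2s+1}$ of factor values. Thang, Kim and Hung [14] observed that the concave functions $\mathbf f_1$ and $\sqrt{\mathbf f_{2i}\mathbf f_{2i+1}}$ already determine the objective, and so worked in $\mathbb R^{s+1}$. Their algorithm enumerates the vertices of polytopes in that space, which makes its dimension the critical parameter.

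The geometric mean is only one way of merging factors into new concave functions. What is the best that such merging can do, especially when factors are shared between products?

Linear merging is well understood. Writing $u^TSv$ with the fewest products of nonnegative linear forms is the problem of computing the nonnegative rank of $S$ [5, 16]. Related ranks govern the compression of many criteria into a few linear scores [9]. Eigenvalue lower bounds for decompositions of quadratic forms go back to [7, 8]. With auxiliary variables, the usual spectral splitting of a quadratic function (see [10]) gives dimension $n_+(A)+1$, where $n_+$ counts positive eigenvalues. It is also classical that $\sqrt q$ is concave when $n_+(A)=1$. We know of no earlier treatment of the following statements, in which the merging functions may be nonlinear.

- If $n_+(A)=2$, then $q=g_1^2+g_2^2$ on the open orthant, with $g_1,g_2$ positive, concave and continuously differentiable (Theorem 4.1). Grouping the terms of $q$ into quadratic forms with concave square roots may require $m/4$ groups (Example 5.1).
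- If $q=u^TSv$, then the least number of products of nonnegative concave functions that add up to $q$ on the open orthant is exactly the nonnegative rank of $S$ (Theorem 4.2).
- For bilinear $q$, even an arbitrary nondecreasing objective in the outcome space cannot bring the dimension of a substitution below the rectangle covering number of $S$ (Theorem 4.3). Thus $n_+(A)=3$ gives no bound on that dimension (Corollary 4.4).
- With auxiliary variables and a locally Lipschitz objective, the least dimension that works on all compact boxes of factor values is the number of positive eigenvalues of the homogenization of $H$ (Theorem 4.5). For $H_s$ this is the dimension $s+1$ reached in [14].

Section 2 defines the quantities to be studied. Section 3 prepares the tools, and Section 4 proves the main theorems. Examples follow in Section 5, and Section 6 closes with open questions.

## 2 Reformulations in Outcome Space

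Let $\Omega=\operatorname{int}\mathbb R^m_+$. Inequalities between vectors are componentwise, $\|\cdot\|$ denotes the Euclidean or spectral norm, $e^i$ is the $i$th unit vector, and $e$ is the vector of ones.

A concave function that is bounded below on a half-line cannot decrease along it. Hence every nonnegative concave function $F$ on $\Omega$ is nondecreasing, and $F\circ\mathbf f$ is concave on $X$.

The *product number* $\sigma(H)$ is the least $s$ such that

$$H=F_1+\sum_{i=1}^sF_{2i}F_{2i+1}\tag{2.1}$$

on $\Omega$, with all $F_j$ nonnegative and concave. Such an identity puts (MP) in standard form with $s$ products, whatever $X$ and $\mathbf f$ are.

The *outcome dimension* $\delta(H)$ is the least $p$ such that

$$H=\varphi(g_1,\dots,g_p)\tag{2.2}$$

on $\Omega$, where the $g_j$ are concave and nondecreasing and $\varphi$ is nondecreasing on $g(\Omega)$. No regularity of $\varphi$ is required. The reformulation in [14] shows that $\delta(H)\le\sigma(H)+1$.

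**Proposition 2.1.** *The number $\sigma(H)$ equals $\sigma(q)$. It is the least $s$ for which there are nonnegative concave functions $g_j$ on $\Omega$ with*

$$q=g_1^2+\dots+g_s^2.\tag{2.3}$$

*Proof.* Adding $c^Tu$ to (2.3) gives (2.1). Conversely, assume (2.1). The functions $\gamma_j=\sqrt{F_{2j}F_{2j+1}}$ are concave. For a nonnegative concave $F$, the quotient $F(tu)/t$ is nonincreasing in $t>0$. Therefore $g_j(u)=\lim_{t\to\infty}\gamma_j(tu)/t$ exists and is nonnegative and concave, while $F_1(tu)/t^2\to0$. Evaluating (2.1) at $tu$, dividing by $t^2$ and letting $t\to\infty$ gives (2.3). □

We shall use the fact that a pointwise bounded sequence of concave functions on an open convex set has a locally uniformly convergent subsequence [13, Theorem 10.9]. It shows that $\sigma(q)$ products are already needed for one particular instance, with $\mathbf f(x)=x$.

**Proposition 2.2.** *There is $\eta\in(0,1)$ such that every representation (2.1) of $q$ on $X=[\eta,1]^m$, by nonnegative concave functions on $X$, has at least $\sigma(q)$ products.*

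*Proof.* Suppose not, and put $s=\sigma(q)-1$. For each integer $k\ge2$, rescaling a representation on $[k^{-2},1]^m$ gives $q=F^k+\sum_{j=1}^s(g_j^k)^2$ on $[1/k,k]^m$, with concave functions satisfying $0\le F^k\le q$ and $0\le g^k_j\le\sqrt q$. A diagonal subsequence converges on $\Omega$. Its limit gives $\sigma(q)\le s$, a contradiction. □

Let $\hat q(u_0,u)=u_0c^Tu+q(u)$ be the homogenization of $H$, let $\hat A$ be its matrix, and put

$$\nu=n_+(\hat A).$$

For $u\in\Omega$, let $\nu(u)$ be the number of positive eigenvalues of the form $(t,w)\mapsto\hat q(t,w)-H(u)t^2$. Then $\nu(u)\le\nu$, with equality when $u$ is near $0$. For $H_s$ we have $\nu(u)=\nu=s+1$ at every $u$. Direct expansion gives

$$\hat q(t,tu+w)-H(u)t^2=t\,\nabla H(u)^Tw+q(w).\tag{2.4}$$

The next bound is the usual inertia argument, as in [7, 8].

**Proposition 2.3.** *We have $\delta(H)\ge\nu$. In particular, $n_+(A)\le\delta(q)\le\sigma(q)$.*

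*Proof.* Assume (2.2) and fix $u\in\Omega$. Choose a supergradient of each $g_j$ at $u$, and let $N$ be the orthogonal complement of these $p$ vectors. For small $w\in N$ we have $g(u+w)\le g(u)$, hence $H(u+w)\le H(u)$. Thus $\nabla H(u)^Tw=0$ and $q(w)\le0$ on $N$. The form (2.4) is then nonpositive on a subspace of codimension at most $p$, so $\nu(u)\le p$. Now take $u$ near $0$. The inequality $\delta(q)\le\sigma(q)$ follows from (2.3). □

## 3 Bases of the Main Results

Equation (2.3) forces its concave solutions to be smooth.

**Proposition 3.1.** *Let nonnegative concave functions $g_1,\dots,g_s$ satisfy (2.3) on $\Omega$. Then each $g_j$ is either positive or identically zero, and has a locally Lipschitz gradient.*

*Proof.* A nonnegative concave function that vanishes at an interior point vanishes everywhere. Discard such functions.

On a closed ball in $\Omega$, the remaining functions have a common Lipschitz constant $L$ and a positive lower bound. For $u,u\pm d$ in this ball, put $\Delta_j=2g_j(u)-g_j(u+d)-g_j(u-d)\ge0$. The second difference of (2.3) is

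$$2q(d)=\sum_j\Big[(g_j(u+d)-g_j(u))^2+(g_j(u-d)-g_j(u))^2-2g_j(u)\Delta_j\Big].$$

Hence $\sum_jg_j(u)\Delta_j\le(sL^2+\|A\|)\|d\|^2$, and so $0\le\Delta_j\le C\|d\|^2$ for a constant $C$. On smaller balls, the mollifications of $g_j$ therefore have Hessians between $-CI$ and $0$. Their gradients are $C$-Lipschitz, and passing to the limit proves the claim. □

### 3.1 Splitting a point along a frame

In this subsection, $n_+(A)=2$ and $A$ has no zero row. Write $A=P^TP-Q^TQ$ with $P\in\mathbb R^{2\times m}$, and set

$$\langle u,w\rangle=u^TAw,\qquad [u,w]=\det(Pu,Pw).$$

Since $\|Pz\|^2\ge q(z)$, the map $P$ is injective on any plane where $q$ is positive definite. Consequently,

$$q(u)>0,\quad q(w)>0,\quad\langle u,w\rangle=0\quad\Longrightarrow\quad[u,w]\ne0.\tag{3.1}$$

Call a pair of vectors $(a,b)$ a *frame* if

$$q(a)=q(b)=1,\quad\langle a,b\rangle=0,\quad[a,b]>0,\quad Aa\ge0,\quad b\ge0.$$

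The splitting below is an indefinite counterpart of Moreau's decomposition [12]. It was suggested by the geodesics that realize the cosmological time in anti-de Sitter domains, where related convexity properties are known [1, 3]. No result of that theory is used here.

**Proposition 3.2.** *Every $u\in\Omega$ can be written as $u=\alpha a+\beta b$, where $(a,b)$ is a frame and $\alpha,\beta>0$.*

*Proof.* By scaling, assume $q(u)=1$. All entries of $Au$ are positive, so the problem

$$\max\ q(z)\ \text{ s.t. }\ z\ge0,\quad\langle u,z\rangle=1,\quad[u,z]\ge0\tag{3.2}$$

has a nonempty compact feasible set. Let $z$ be an optimal solution and $\mu=q(z)$.

A plane on which $q$ is positive definite contains some $w\ne0$ with $\langle u,w\rangle=0$. By (3.1), we may choose its sign so that $[u,w]>0$. For small $\varepsilon>0$, the point $u+\varepsilon w$ is feasible and has value $1+\varepsilon^2q(w)$. Thus $\mu>1$.

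Now $\langle u,z-u\rangle=0$ and $q(z-u)=\mu-1>0$. By (3.1), the last constraint of (3.2) is inactive at $z$. The Karush–Kuhn–Tucker conditions give a number $\lambda$ with

$$Az\le\lambda Au,\qquad z^T(Az-\lambda Au)=0.$$

The equation says that $\lambda=\mu$. Put

$$a=\frac{\mu u-z}{\sqrt{\mu(\mu-1)}},\qquad b=\frac z{\sqrt\mu}.\tag{3.3}$$

We have $q(\mu u-z)=\mu^2-\mu$, $\langle\mu u-z,z\rangle=0$ and $[\mu u-z,z]=\mu[u,z]>0$. Hence $(a,b)$ is a frame, and

$$u=\sqrt{1-1/\mu}\;a+\sqrt{1/\mu}\;b.\qquad\square$$

**Proposition 3.3.** *Any two frames $(a,b)$ and $(a',b')$ satisfy*

$$\langle a,a'\rangle\ge1,\qquad\langle b,b'\rangle\ge1,\qquad\langle a,b'\rangle\ge0,\qquad\langle b,a'\rangle\ge0.$$

*Proof.* Let $T=(a\ b)$ and $T'=(a'\ b')$, and consider the $2\times2$ matrix $N=T^TAT'$. The sign conditions on frames and on $A$ give $N_{12},N_{21},N_{22}\ge0$. It remains to prove $N_{11},N_{22}\ge1$.

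The matrix

$$(T\ T')^TA\,(T\ T')=\begin{pmatrix}I&N\\N^T&I\end{pmatrix}$$

has at most two positive eigenvalues. Its eigenvalues are $1\pm\rho_1$ and $1\pm\rho_2$, where $\rho_1,\rho_2$ are the singular values of $N$. Therefore $\rho_1,\rho_2\ge1$, that is, $\|N^{-1}\|\le1$.

The matrices $U=PT$ and $U'=PT'$ have positive determinants. Put $W=QTU^{-1}$ and $W'=QT'(U')^{-1}$. From $T^TAT=I$ we obtain $W^TW=I-U^{-T}U^{-1}$, so $\|W\|<1$. Likewise $\|W'\|<1$. Thus $I-\theta W^TW'$ is invertible for $0\le\theta\le1$, and its determinant stays positive. Since

$$N=U^T(I-W^TW')U',$$

it follows that $\det N>0$.

The diagonal entries of $N^{-1}$ have absolute value at most $1$, so

$$\max\{|N_{11}|,|N_{22}|\}\le\det N=N_{11}N_{22}-N_{12}N_{21}\le N_{11}N_{22}.$$

As $\det N>0$ and $N_{22}\ge0$, both $N_{11}$ and $N_{22}$ are positive. Dividing by each of them in turn completes the proof. □

### 3.2 Constructing a monotone quantity

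In this subsection the variables form two groups, $(u,v)\in\Omega$ with $u\in\mathbb R^{m_1}$ and $v\in\mathbb R^{m_2}$, and

$$q(u,v)=u^TSv$$

for a nonzero nonnegative matrix $S$. Write $\partial_i=\partial/\partial u_i$ and $R=\sum_iu_i\partial_i$. Thus $R\gamma(u,v)$ is the derivative of $\gamma(tu,v)$ at $t=1$. The symbols $\nabla$ and $\nabla^2$ refer to all the variables $(u,v)$.

Let $g=(g_1,\dots,g_s)$ be a nonnegative concave solution of (2.3). Each component $\gamma=g_j$ is nondecreasing, so $0\le u_i\partial_i\gamma\le R\gamma$. Define

$$J_i(\gamma)=\frac{u_i\,\gamma\,(\partial_i\gamma)^2}{R\gamma},\qquad E_i[g]=\sum_{j=1}^sJ_i(g_j),$$

with $J_i(\gamma)=0$ where $R\gamma=0$. Equivalently,

$$J_i(\gamma)=\frac\gamma{u_i}\,\psi_i(u_1\partial_1\gamma,\dots,u_{m_1}\partial_{m_1}\gamma),\qquad\psi_i(z)=\frac{z_i^2}{e^Tz},\quad\psi_i(0)=0.\tag{3.4}$$

The function $\psi_i$ is Lipschitz on $\mathbb R_+^{m_1}$. By Proposition 3.1, $J_i(\gamma)$ is locally Lipschitz on $\Omega$.

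**Proposition 3.4.** i) *For all $i$ and $(u,v)\in\Omega$, the function $t\mapsto E_i[g](tu,v)$ is nondecreasing and bounded on $(0,\infty)$.*

ii) *If all these functions are constant, then there are $a^1,\dots,a^s\in\mathbb R^{m_1}_+$ such that $\nabla_ug_j(u,v)$ is a nonnegative multiple of $a^j$ for every $j$ and every $(u,v)\in\Omega$.*

*Proof.* i) Boundedness follows from

$$0\le E_i[g]\le\sum_jg_j\partial_ig_j=\tfrac12(Sv)_i.$$

At almost every point, all $\nabla g_j$ and $J_i(g_j)$ are differentiable and the Hessians $\nabla^2g_j$ are symmetric and negative semidefinite. Fix such a point, and let $\gamma=g_j$.

Suppose first that $R\gamma>0$. Put $r=\partial_i\gamma/R\gamma$, and let $M$ be the Hessian of $\gamma$ with respect to $u$. Since $Ru_i=u_i$, $R\partial_i\gamma=(Mu)_i$ and $R(R\gamma)=R\gamma+u^TMu$, the product rule gives

$$RJ_i(\gamma)=u_i\Big[(\partial_i\gamma)^2+\gamma\big(2r(Mu)_i-r^2u^TMu\big)\Big].$$

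With $\zeta_{ij}=(e^i-ru,\,0)$, this becomes

$$RJ_i(\gamma)=u_i\Big[(\partial_i\gamma)^2+\gamma\,\partial_i^2\gamma-\gamma\,\zeta_{ij}^T(\nabla^2\gamma)\zeta_{ij}\Big].\tag{3.5}$$

If $R\gamma=0$, then the nonnegative functions $J_i(\gamma)$ and $\partial_i\gamma$ vanish at the point, and so do their derivatives. In that case (3.5) holds with $\zeta_{ij}=0$.

We have $\sum_j[(\partial_ig_j)^2+g_j\partial_i^2g_j]=\frac12\partial_i^2q=0$. Summing (3.5) therefore yields

$$RE_i[g]=-u_i\sum_jg_j\,\zeta_{ij}^T(\nabla^2g_j)\zeta_{ij}\ge0\quad\text{almost everywhere.}\tag{3.6}$$

Since $E_i[g]$ is locally Lipschitz, Fubini's theorem gives the monotonicity for almost all $(u,v)$. Continuity extends it to all $(u,v)$.

ii) If $g_j\equiv0$, take $a^j=0$. Otherwise let $\gamma=g_j>0$, and consider the open set $O=\{R\gamma>0\}$. Outside $O$ we have $\nabla_u\gamma=0$.

By hypothesis, every term of the sum in (3.6) vanishes almost everywhere. As $\nabla^2\gamma$ is semidefinite, this means $(\nabla^2\gamma)\zeta_{ij}=0$. Hence, almost everywhere on $O$,

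$$\nabla(\partial_i\gamma)=(\partial_i\gamma)\,\omega,\qquad\omega=\frac1{R\gamma}(\nabla^2\gamma)\binom u0.$$

The vector $\omega$ does not depend on $i$. The locally Lipschitz functions $\partial_i\gamma/\sum_k\partial_k\gamma$ thus have zero gradient almost everywhere on $O$, and are locally constant there. It suffices to show that $O$ is connected.

The function $t\mapsto\gamma(tu,v)$ is concave and nondecreasing. So the map $\Theta_t(u,v)=(tu,v)$ sends $O$ into $O$ for $0<t\le1$. Moreover, if $0<t\le1$ and $\Theta_t(u,v)\notin O$, then this function is constant on $[t,\infty)$, and

$$\gamma(u,v)^2=\gamma(tu,v)^2\le t\,q(u,v).$$

Let $\Sigma$ be the segment between two points of $O$. The last inequality shows that $\Theta_t(\Sigma)\subset O$ when $0<t<\min_\Sigma\gamma^2/q$. The two points are joined within $O$ to the endpoints of $\Theta_t(\Sigma)$, so $O$ is connected. □

## 4 The Smallest Outcome Spaces

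### 4.1 Forms with two positive eigenvalues

If $n_+(A)=1$, then $q=\ell^2-\|L\,\cdot\|^2$ with $\ell$ and $L$ linear. Since $q>0$ on $\Omega$, the form $\ell$ has constant sign there, and $\sqrt q$ is concave. The following theorem extends this fact by one eigenvalue.

**Theorem 4.1.** *Let $A$ be symmetric and entrywise nonnegative, with $n_+(A)=2$. Then*

$$u^TAu=g_1(u)^2+g_2(u)^2\qquad(u\in\Omega),$$

*where $g_1,g_2$ are positive, concave, continuously differentiable and positively homogeneous of degree one. Their values and gradients at a point can be obtained from one second-order cone program.*

*Consequently, for $H$ as in (1.1), $\sigma(H)=n_+(A)$ whenever $n_+(A)\le2$, and $\delta(H)=\nu$ whenever $\nu\le2$.*

*Proof.* We may delete the variables that correspond to zero rows of $A$. Define

$$g_1(u)=\inf\langle a',u\rangle,\qquad g_2(u)=\inf\langle b',u\rangle,$$

where both infima are taken over all frames $(a',b')$. These functions are concave and positively homogeneous.

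Write $u=\alpha a+\beta b$ as in Proposition 3.2. By Proposition 3.3, every frame satisfies

$$\langle a',u\rangle=\alpha\langle a',a\rangle+\beta\langle a',b\rangle\ge\alpha,\qquad\langle b',u\rangle=\alpha\langle b',a\rangle+\beta\langle b',b\rangle\ge\beta.$$

Equality holds for $(a',b')=(a,b)$. Hence $g_1(u)=\alpha>0$, $g_2(u)=\beta>0$ and $q(u)=\alpha^2+\beta^2$. Proposition 3.1 gives continuous differentiability, and then $\nabla g_1(u)=Aa$ and $\nabla g_2(u)=Ab$.

For the computation, normalize $u$ so that $q(u)=1$. On the hyperplane $\langle u,w\rangle=0$, the form $q$ has exactly one positive square, say $q(w)=\ell(w)^2-\|Lw\|^2$. By (3.1), $[u,w]$ has constant sign on the convex cone $\ell(w)>\|Lw\|$. Choose the sign of $\ell$ so that $[u,w]>0$ on this cone. With $z=u+w$, problem (3.2) is then equivalent to

$$\max\ t\ \text{ s.t. }\ \|(t,Lw)\|\le\ell(w),\quad u^TAw=0,\quad u+w\ge0.$$

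Its optimal value is $\sqrt{\mu-1}$, and (3.3) gives $a$ and $b$.

The formula for $\sigma(H)$ follows from Propositions 2.1 and 2.3. For $\delta(H)$, write $\hat q$ as a sum of $\nu$ squares of positive concave functions, set $u_0=1$, and use Proposition 2.3 again. □

### 4.2 Bilinear forms

Let $S$ be a nonzero nonnegative matrix. Its *nonnegative rank* $\operatorname{rank}_+S$ is the least number of nonnegative vectors generating a cone that contains all columns of $S$. Its *rectangle covering number* $\operatorname{rc}(S)$ is the least number of submatrices with only positive entries that together cover all positive entries of $S$.

**Theorem 4.2.** *If $q(u,v)=u^TSv$, then $\sigma(q)=\operatorname{rank}_+S$.*

*Proof.* A factorization $S=\sum_ja^j(b^j)^T$ with $a^j,b^j\ge0$ gives $q=\sum_j(u^Ta^j)(v^Tb^j)$. Hence $\sigma(q)\le\operatorname{rank}_+S$.

Conversely, let $g$ solve (2.3) with $s=\sigma(q)$. For each $t>0$,

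$$g^t(u,v)=t^{-1/2}g(tu,v)$$

is another nonnegative concave solution. The definition of $E_i$ gives

$$E_i[g^t](u,v)=E_i[g](tu,v).$$

Since $0\le g^t_j\le\sqrt q$, there is a sequence $t_k\to\infty$ along which $g^{t_k}$ converges to a nonnegative concave solution $\bar g$ of (2.3).

By Proposition 3.1, all these functions, including the components of $\bar g$, are differentiable. When differentiable concave functions converge pointwise on an open convex set to a differentiable limit, their gradients also converge [13, Theorem 25.7]. By (3.4) and Proposition 3.4(i), we obtain

$$E_i[\bar g](u,v)=\lim_{t\to\infty}E_i[g](tu,v).$$

The right side does not change when $u$ is multiplied by a positive number. So Proposition 3.4(ii) applies to $\bar g$, and there are $a^1,\dots,a^s\ge0$ with

$$Sv=\nabla_uq=2\sum_{j=1}^s\bar g_j\nabla_u\bar g_j\in\operatorname{cone}\{a^1,\dots,a^s\}$$

for every $v$ with positive entries. This cone is closed, so it contains every column of $S$. Therefore $\operatorname{rank}_+S\le s$. □

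The inequality $\operatorname{rc}(S)\le\operatorname{rank}_+S$ is the covering bound of Yannakakis [16]. It survives when the sum of products is replaced by an arbitrary nondecreasing function.

**Theorem 4.3.** *If $q(u,v)=u^TSv$, then $\delta(q)\ge\operatorname{rc}(S)$.*

*Proof.* Let $q=\varphi(g_1,\dots,g_p)$ as in (2.2), and let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form associated with $q$. Put $\mathcal I=\{(i,k):S_{ik}>0\}$.

Form a graph whose vertices are the triples $(i,k,l)$ with $(i,k)\in\mathcal I$ and $1\le l\le p^{|\mathcal I|}+1$. Join $(i,k,l)$ to $(i',k',l')$ when $l<l'$ and $S_{i'k}=0$. To the vertex $\alpha=(i,k,l)$ assign the point

$$w^\alpha=(\tau^le^i,\tau^{-l}e^k),\qquad\tau>1.$$

Then $q(w^\alpha)=S_{ik}$. For an edge joining $\alpha$ to $\beta=(i',k',l')$ as above,

$$\langle w^\alpha,w^\beta\rangle=\tfrac12\tau^{l-l'}S_{ik'}\le\frac{S_{ik'}}{2\tau}.$$

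Take $\tau$ large, and then add a small positive multiple of $e$ to every $w^\alpha$. We obtain points of $\Omega$ such that

$$\langle w^\alpha,z^\alpha\rangle<q(w^\alpha),\qquad\text{where }z^\alpha=\sum_{\beta\text{ adjacent to }\alpha}w^\beta.$$

Let $\alpha$ have at least one neighbor. The derivative of $q$ at $w^\alpha$ in the direction $z^\alpha-w^\alpha$ is negative. So some point $w$ on the segment between them has $q(w)<q(w^\alpha)$. Since $\varphi$ is nondecreasing, $g_j(w)<g_j(w^\alpha)$ for some $j$. The concavity and monotonicity of $g_j$ now give

$$g_j(w^\beta)\le g_j(z^\alpha)<g_j(w^\alpha)\quad\text{for every neighbor }\beta\text{ of }\alpha.$$

Give $\alpha$ the color $j$, and color isolated vertices arbitrarily. By the last inequality, adjacent vertices have different colors.

Each level $l$ induces a coloring of $\mathcal I$ with $p$ colors, so two levels $l<l'$ induce the same one. If $(i,k)$ and $(i',k')$ share a color in this coloring, then $(i,k,l)$ and $(i',k',l')$ are not adjacent, and hence $S_{i'k}>0$. The rows and columns met by one color class therefore form a positive submatrix. These submatrices cover $\mathcal I$, so $\operatorname{rc}(S)\le p$. □

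**Corollary 4.4.** i) *For every even $m\ge6$, there is a quadratic form $q$ in $m$ variables, with nonnegative coefficients and exactly three positive eigenvalues, such that*

$$\sigma(q)\ge\sqrt m,\qquad\delta(q)\ge\log_2(m/2).$$

ii) *It is NP-hard to decide whether $\sigma(q)=n_+(A)$ for a rational nonnegative symmetric matrix $A$.*

*Proof.* The form $u^TSv$ has exactly $\operatorname{rank}S$ positive eigenvalues.

i) Take a convex polygon with $r=m/2$ vertices whose coordinates are algebraically independent over $\mathbb Q$. Let $S_{ik}$ be the slack of its $k$th vertex in its $i$th edge inequality. Then $\operatorname{rank}S=3$, and $\operatorname{rank}_+S\ge\sqrt{2r}$ by [6, Theorems 1 and 3].

The $r$ rows of $S$ have distinct supports. In a covering by positive submatrices, the support of a row is determined by the set of submatrices that meet it. Hence $2^{\operatorname{rc}(S)}\ge r$. Apply Theorems 4.2 and 4.3.

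ii) Deciding whether $\operatorname{rank}_+S=\operatorname{rank}S$ is NP-hard [15]. Apply Theorem 4.2. □

### 4.3 Reformulations with auxiliary variables

The obstructions above concern substitutions, which keep the decision variables unchanged. We now allow additional variables.

Let $B\subset\Omega$ be a compact box with nonempty interior. A *lifting of $H$ over $B$ of dimension $p$* consists of a convex set $K\subset B\times\mathbb R^p$ and a locally Lipschitz function $\varphi:\mathbb R^p\to\mathbb R$ such that

$$H(u)=\max\{\varphi(y):(u,y)\in K\}\qquad(u\in B).\tag{4.1}$$

If $\mathbf f(X)\subset B$, then (MP) is equivalent to maximizing $\varphi$ over the convex set

$$\{y\in\mathbb R^p:(u,y)\in K\text{ and }u\le\mathbf f(x)\text{ for some }u\in B,\ x\in X\}.$$

The spectral splitting gives a lifting of dimension $n_+(A)+1$. When $c=0$, the next theorem saves one dimension, and in all cases it identifies the optimum.

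**Theorem 4.5.** i) *Over every such box, $H$ has a lifting of dimension $\nu$.*

ii) *Every lifting over $B$ has dimension at least $\nu(u)$, for each $u\in\operatorname{int}B$.*

*Thus $\nu$ is the least dimension that suffices for all boxes. For $H_s$, the least dimension is $s+1$ on each box.*

*Proof.* i) The affine function

$$t(u)=\frac{e^T\hat A\binom1u}{\sqrt{e^T\hat Ae}}$$

is positive on $\Omega$. The matrix $\hat A-\hat Aee^T\hat A/(e^T\hat Ae)$ has $\nu-1$ positive eigenvalues. Hence

$$H=t^2+\|a\|^2-\|b\|^2$$

for affine maps $a=a(u)\in\mathbb R^{\nu-1}$ and $b=b(u)$.

Let $[\lambda_0,\lambda_1]\subset(0,\infty)$ be the range of $t/\sqrt H$ on $B$, and fix $M>\lambda_1\max_Bt$. For $u\in B$ and $z\in\mathbb R^{\nu-1}$, define

$$G(u,z)=\min_{\lambda_0\le\lambda\le\lambda_1}\left[\frac t\lambda+\lambda t-\lambda\frac{\|b\|^2}t-\frac{\|z-\lambda a\|^2}{M-\lambda t}\right].$$

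A squared norm divided by a positive variable is jointly convex, so $G$ is concave in $(u,z)$. Completing the square in $z$ gives

$$G(u,z)+\frac{\|z\|^2}M=\min_{\lambda_0\le\lambda\le\lambda_1}\left[\frac t\lambda+\frac{\lambda H}t-\frac{\lambda t}{M(M-\lambda t)}\Big\|z-\frac{Ma}t\Big\|^2\right].$$

The choice $\lambda=t/\sqrt H$ shows that this is at most $2\sqrt H$. By the inequality of arithmetic and geometric means, equality holds at $z=Ma/t$. Therefore (4.1) holds with

$$K=\{(u,y_1,z):u\in B,\ y_1\le G(u,z)\},\qquad\varphi(y_1,z)=\tfrac14\big(\max\{0,\,y_1+\|z\|^2/M\}\big)^2.$$

ii) Fix $u^0\in\operatorname{int}B$, and put $k=\nu(u^0)$ and $d=\nabla H(u^0)$. By (2.4), the form $t\,d^Tw+q(w)$ is positive definite on a $k$-dimensional subspace. It vanishes when $w=0$, so this subspace projects onto a $k$-dimensional subspace $V$ of vectors $w$. The form $q$ is positive definite on $V\cap d^\perp$. Hence $2A+Mdd^T$ is positive definite on $V$ for large $M$.

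The latter matrix is a positive multiple of the Hessian of $\tilde H=\exp(MH)$ at $u^0$. So there are a ball $D\subset B\cap(u^0+V)$ of dimension $k$ and a number $\kappa>0$ such that

$$\tilde H\Big(\frac{u+u'}2\Big)\le\frac{\tilde H(u)+\tilde H(u')}2-\kappa\|u-u'\|^2\qquad(u,u'\in D).$$

For $u\in D$, choose a maximizer $y(u)$ in (4.1). For a positive integer $r$, let $D_r=\{u\in D:\|y(u)\|\le r\}$, and suppose that $D_r\neq\emptyset$. Let $L$ be a Lipschitz constant of $\exp(M\varphi)$ on the ball $\|y\|\le r$. The function

$$\Phi(y)=\inf\{\tilde H(u)+L\|y-z\|:(u,z)\in K,\ u\in D,\ \|z\|\le r\}$$

is finite and convex on $\mathbb R^p$. By (4.1), $\Phi\ge\exp(M\varphi)$ on this ball. It follows that $\Phi(y(u))=\tilde H(u)$ for $u\in D_r$.

For each $u\in D_r$ choose $\xi(u)\in\partial\Phi(y(u))$. Let $u,u'\in D_r$, with corresponding vectors $y,\xi$ and $y',\xi'$. The convexity of $K$ gives $\Phi(\frac{y+y'}2)\le\tilde H(\frac{u+u'}2)$. Together with the subgradient inequalities, this yields

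$$\begin{aligned}\kappa\|u-u'\|^2&\le\frac{\Phi(y)+\Phi(y')}2-\Phi\Big(\frac{y+y'}2\Big)\\&\le\tfrac14(\xi-\xi')^T(y-y')\le\tfrac1{16}\|(y+\xi)-(y'+\xi')\|^2.\end{aligned}$$

In Minty's parameter $y+\xi$ [11], the set $D_r$ is thus a Lipschitz image of a subset of $\mathbb R^p$. If $p<k$, every $D_r$ has $k$-dimensional measure zero. This is impossible, because their union is $D$. □

**Remark 4.6.** Continuity of $\varphi$ would not suffice in ii). Let $\pi:[0,1]\to B$ be a continuous surjection, and let

$$K=\operatorname{conv}\{(\pi(\theta),\cos\theta,\sin\theta):0\le\theta\le1\}.$$

Put $\varphi_0(y)=\min\{H(u):(u,y)\in K\}$, with value $\max_BH$ if there is no such $u$. This function is lower semicontinuous and equals $H(\pi(\theta))$ at $(\cos\theta,\sin\theta)$. The function that agrees with $\varphi_0$ on this arc and vanishes elsewhere is upper semicontinuous and lies below $\varphi_0$. Hahn's insertion theorem provides a continuous $\varphi$ between the two, and (4.1) then holds with $p=2$.

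## 5 Illustrative Examples

**Example 5.1.** For $r\ge3$, take the following form in $m=2r$ variables:

$$q(u,v)=\sum_{i<j}(u_iu_j+v_iv_j)+\sum_{i=1}^ru_iv_i.$$

It has $r^2$ products, so applying the geometric mean to each term creates $r^2$ outcome coordinates. The eigenvalues of $2A$ are $r$ and $r-2$, each simple, together with $0$ and $-2$. By Theorem 4.1, two coordinates suffice. Here an explicit choice is

$$g_1=\sqrt{\frac{(e^Tu)^2-\|(u-v)_+\|^2}2},\qquad g_2=\sqrt{\frac{(e^Tv)^2-\|(v-u)_+\|^2}2},$$

where $(\cdot)_+$ is the componentwise positive part. Indeed, $2q=(e^Tu)^2+(e^Tv)^2-\|u-v\|^2$. The functions $g_j$ are concave because $\sqrt{\alpha^2-\beta^2}$ is concave and nonincreasing in $\beta$ on $0\le\beta\le\alpha$.

No regrouping of terms achieves this for large $r$. Suppose that $q$ is a sum of quadratic forms, each with a concave square root on $\Omega$. Products of two nonnegative linear forms are a special case. Each summand is nondecreasing, so its matrix $C$ is nonnegative and vanishes wherever $A$ does. Proposition 2.3 gives $w^TCw=\ell(w)^2-\|Lw\|^2$ with $\ell$ and $L$ linear.

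If $C$ vanishes on a principal $2\times2$ submatrix, then some nonzero $w$ supported on those two indices has $\ell(w)=0$. It follows that $Lw=0$ and $Cw=0$, so the two rows are linearly dependent.

Suppose that one summand contains three distinct terms $u_iv_i$, $u_jv_j$ and $u_kv_k$. The rows indexed by $u_i,v_j,u_k,v_i$ are then nonzero, and consecutive ones are proportional. Hence $C_{u_iv_i}$ is a multiple of $C_{v_iv_i}=0$, a contradiction. At least $r/2=m/4$ summands are therefore needed.

**Example 5.2.** Let

$$q=u_1u_2+u_2u_3+\dots+u_7u_8+u_8u_1.$$

The eigenvalues of $A$ are $\cos(k\pi/4)$ for $k=0,\dots,7$, so $n_+(A)=3$. The form is bilinear in the odd and the even variables. Its $4\times4$ matrix $S$ has eight positive entries, and a positive submatrix contains at most two of them. Theorems 4.2 and 4.3 give $\sigma(q)=\delta(q)=4$. With auxiliary variables, Theorem 4.5 gives an outcome space of dimension three.

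## 6 Conclusions

For the standard form with unrelated factors, the outcome space $\mathbb R^{s+1}$ of [14] cannot be reduced by substitution or by a lifting with locally Lipschitz objective. Shared factors can allow large savings. When the nonnegative coefficient matrix has two positive eigenvalues, all the products collapse to two squares of concave functions. This phenomenon stops at three positive eigenvalues, and for bilinear forms concave factors save no products over linear ones.

Two questions remain open. For bilinear forms we have shown that $\operatorname{rc}(S)\le\delta(q)\le\operatorname{rank}_+S$, but we do not know whether the second inequality can be strict. We also do not know the largest order of growth of $\sigma(q)$ among forms in $m$ variables with three positive eigenvalues.
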